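# Hidden Dimensions: A Bi-Lipschitz Classification of Gaussian Measures up to Small Sets, and the Cost of Intrinsic Dimension Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intrinsic dimension estimators tend to return too small a value when the dimension is high, and it is natural to try to repair them by extrapolating in the sample size. How far this can succeed depends on what a distribution retains of its shape after a change of coordinates of bounded distortion. We settle this question for Gaussian measures. Two centered Gaussians with ordered standard deviations $\sigma_i$ and $\sigma_i'$ are bi-Lipschitz isomorphic outside a set of small measure, with dimension-free constants, if and only if the Cesàro means of $|\log(\sigma_i/\sigma_i')|$ are bounded. For instance, one axis of the standard Gaussian in $\mathbb R^d$ can be shrunk by $e^{-d}$ with constant distortion, outside a set of exponentially small measure.

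We then consider Gaussian data on a smooth locally isometric embedding of $\mathbb R^d$, where $n/2\le d\le n$. The global distortion is at most a large fixed constant, the curvature is unrestricted, and the ambient dimension is at least $Cn^3$. Recovering $d$ takes $e^{\Theta(n)}$ clean samples, but $e^{\Theta(n^2)}$ samples once a fraction $e^{-cn}$ of the points may be corrupted. In the latter case the minimax error from $N\ge n^n$ points has order $n^2/\log N$, up to rounding.

**Keywords:** Intrinsic dimension estimation, Gaussian measures, bi-Lipschitz maps, sample complexity.

## 1 Introduction

Many high dimensional signals are modeled as $X=\psi(Z)$, where $Z$ is a vector of $d$ latent parameters and $\psi:\mathbb R^d\to\mathbb R^D$ is an unknown embedding. The number $d$ is the *intrinsic dimension*, and most dimensionality reduction methods need it as an input.

*Global* estimators, such as Principal Component Analysis, count the directions in which the data vary appreciably. *Local* estimators, such as the correlation dimension [9] and the maximum likelihood estimator [16], measure how the mass of a small ball grows with its radius. They often underestimate large dimensions, and Eckmann and Ruelle [7] argued that exponentially many points are needed. Proposed remedies include calibration on synthetic data [2] and extrapolation in the sample size $N$ [3,19]. In particular, the IDEA algorithm of Rozza et al. [19] assumes that $\psi$ is a smooth local isometry. It fits a curve that approaches its limit at the rate $1/\log N$, and the justification of this curve is left open.

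The finite sample guarantees in [1,10,13] assume a lower bound on the reach, and hence a bound on curvature. The model of [19] contains no such bound. To make it quantitative, we only require Euclidean and latent distances to agree within a factor $L$. We must then understand which distributions such a map can produce. Volume gives one obstruction [20]. Topology gives another, since no continuous encoder with fewer than $d$ coordinates allows all points of a $d$-ball to be reconstructed accurately [15]. On the constructive side, Cohen et al. [4] obtain Lipschitz encoders and decoders that use a constant number of coordinates per bit of metric entropy, which does not take a ball below its dimension.

In this work we prove three results.

- We classify Gaussian measures under maps that are bi-Lipschitz outside a small set (Theorem 1). Linear maps require every $|\log(\sigma_i/\sigma_i')|$ to be bounded. Nonlinear maps require exactly that the running averages be bounded. The result has dimension-free constants and also holds in Hilbert space.
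- For Gaussian latent variables, a sufficiently large distortion bound $L\le n$, and $n/2\le d\le n$, we determine the minimax error from $N\ge n^n$ slightly corrupted points (Theorem 2). It has order $n^2\log L/\log N$. Exact recovery therefore costs $L^{\Theta(n^2)}$ points, far above the Eckmann–Ruelle scale, although $L^{O(n)}$ clean points suffice.
- We construct a bi-Lipschitz model of dimension $n$ on which the base estimator of IDEA, given clean data, returns $n-1+O(1/n)$ throughout the range $n^{9n}\le N\le e^{n^2/6}$ (Theorem 3).

Section 2 contains the classification, Section 3 applies it to dimension estimators, and Section 4 gives conclusions and open questions.

## 2 The Classification

This section states the classification and proves its necessity part (see Section 2.1), builds a map that shrinks coordinates cheaply (see Section 2.2), and completes the proof for arbitrary spectra (see Section 2.3).

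Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $\gamma^d$ is the standard Gaussian on $\mathbb R^d$. A map is *$L$-bi-Lipschitz* on a set if it changes distances there by factors in $[1/L,L]$. We often use Kirszbraun's theorem: a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.

### 2.1 Theoretical Results

Let $\sigma=(\sigma_i)$ and $\sigma'=(\sigma'_i)$ be positive nonincreasing sequences of the same length, square-summable if the length is infinite. Write $\gamma_\sigma=\bigotimes_i\mathcal N(0,\sigma_i^2)$. An *isomorphism* is a measure-preserving Borel bijection between sets of full measure. Define

$$\kappa=\sup_k\frac1k\sum_{i\le k}\Big|\log\frac{\sigma_i}{\sigma_i'}\Big|.$$

**Theorem 1.** *Let $0<\delta<1$.*

*(a) If $\kappa\le K$ with $1\le K<\infty$, some isomorphism from $\gamma_\sigma$ to $\gamma_{\sigma'}$ is $(2K/\delta)^{CK}$-bi-Lipschitz on a set of measure at least $1-\delta$.*

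*(b) If some isomorphism is $L$-bi-Lipschitz on a set of measure at least $\delta$, then $\kappa\le C_\delta L^4$, where $C_\delta$ depends only on $\delta$.*

In infinite dimension this is a dichotomy: bi-Lipschitz isomorphisms exist either on sets of measure arbitrarily close to one, or on no set of positive measure.

The proof of (b) uses the principle that a Lipschitz map is nearly affine at most scales [6,12], implemented through stochastic localization [8].

*Proof of (b).* Let $\Phi$ be the isomorphism, $E$ the given set, $X\sim\gamma_\sigma$ and $Y=\Phi(X)$. Fix $k$. There are $L$-Lipschitz maps $F,G$ with values in $\mathbb R^k$ such that $F(X)=Y_{\le k}$ and $G(Y)=X_{\le k}$ whenever $X\in E$. Their derivatives have squared Hilbert–Schmidt norm at most $kL^2$. For $t>0$ put

$$n(t)=\#\{i\le k:\sigma_i^{-2}\le t\},\qquad r(t)=\#\{i:\sigma_i'^{-2}\le t\}.$$

We introduce two remainders. The first is $Q_t=G(Y)-\mathbb E[G(Y)\mid Y_{\le r(t)}]$. The conditional expectation is an $L$-Lipschitz function of $Y_{\le r(t)}$. The Gaussian Poincaré inequality gives $\mathbb E|Q_t|^2\le\sum_{i>r(t)}\sigma_i'^2\,\mathbb E|\partial_iG|^2$, so

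$$\int_0^\infty\mathbb E|Q_t|^2\,dt\le kL^2.\tag{1}$$

For the second, let $B$ be an independent Brownian motion in $\mathbb R^k$. Let $\mathcal F_t$ be generated by $X_{>k}$ and $(uX_{\le k}+B_u)_{u\le t}$, and write $\mathbb E_t$ for conditional expectation. Given $\mathcal F_t$, the vector $X_{\le k}$ is Gaussian with covariance $\Sigma_t=\operatorname{diag}(\sigma_i^{-2}+t)^{-1}\preceq I/t$.

Let $A_t=\mathbb E_t\,DF(X)$, the derivative being taken in the first $k$ variables. This is a martingale, so $e(t)=\mathbb E\|A_t\|_{HS}^2$ is nondecreasing and at most $kL^2$. The filtering equation and Gaussian integration by parts give $d\,\mathbb E_tF=A_t\Sigma_t\,dW_t$ and $d\,\mathbb E_tX_{\le k}=\Sigma_t\,dW_t$, where $W$ is the innovation Brownian motion. Hence

$$R_t:=F(X)-\mathbb E_tF-A_t(X_{\le k}-\mathbb E_tX_{\le k})=\int_t^\infty(A_u-A_t)\Sigma_u\,dW_u.$$

By Itô's isometry and Fubini's theorem,

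$$\int_0^\infty\mathbb E|R_t|^2dt\le\int_0^\infty\!\!\int_t^\infty\frac{e(u)-e(t)}{u^2}\,du\,dt=\int_0^\infty de\le kL^2.\tag{2}$$

Fix $t$ with $m=n(t)-r(t)>0$. Choose an $\mathcal F_t$-measurable $m$-dimensional subspace $V$ of the span of the first $n(t)$ axes, annihilated by the first $r(t)$ rows of $A_t$. Let $\tilde X$ be a conditionally independent copy of $X$, given $\mathcal F_t$ and the class of $X$ modulo $V$. Tildes will denote quantities computed from $\tilde X$.

On $V$ the quadratic form $\Sigma_t^{-1}$ is at most $2tI$. Thus, conditionally, $X-\tilde X$ is a centered Gaussian in $V$ with covariance at least $I/t$. By Jensen's inequality, both points lie in $E$ with probability at least $\delta^2$. In that case $(Y-\tilde Y)_{\le r(t)}=(R_t-\tilde R_t)_{\le r(t)}$, and so

$$|X-\tilde X|=|G(Y)-G(\tilde Y)|\le|Q_t|+|\tilde Q_t|+L|R_t|+L|\tilde R_t|.$$

The left side is at least $c_\delta\sqrt{m/t}$ except with probability $\delta^2/2$. Therefore

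$$m/t\le C_\delta\big(\mathbb E|Q_t|^2+L^2\,\mathbb E|R_t|^2\big).$$

Integrating and using (1) and (2), we obtain

$$2\sum_{i\le k}\log_+\frac{\sigma_i}{\sigma_i'}=\int_0^\infty\big(n(t)-r(t)\big)_+\frac{dt}t\le C_\delta L^4k.$$

Exchanging the two measures finishes the proof. □

### 2.2 The Base Construction

To shrink one coordinate, we exchange it with a rapidly oscillating statistic of $n$ other coordinates. This displaces those coordinates by about one wavelength. The value received in return was stored at that wavelength, so it can be kept at a smaller size. Repeating the exchange at successive scales shifts a chain of values, as in Hilbert's hotel. Each exchange has constant distortion. The point is that order $n$ independent random exchanges together still have constant distortion.

Let $x\in\mathbb R^n$ be centered Gaussian with inverse covariance $0\prec\Lambda\preceq I$, and let $t$ be an independent standard Gaussian. Fix a wavelength $s\in(0,1]$. Draw $U\in O(n)$ and $\omega\in[0,2\pi)^n$ uniformly and independently. Put $y=Ux/s+\omega$ and $b=U\Lambda x$, regarded as a function of $y$. Consider the system

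$$\dot y=t\,\xi(y),\qquad\dot t=\theta(y),\tag{3}$$

$$\xi=\sqrt{2/n}\,(\sin y_i)_i,\qquad\theta=\sqrt{2/n}\sum_i(\cos y_i-sb_i\sin y_i).$$

This is a flow of generalized Nosé–Hoover type [14]. It is complete because the vector field grows at most linearly. The log-density of $y$ has gradient $-sb$, and $\theta=\operatorname{div}\xi-s\langle b,\xi\rangle$. Hence the flow preserves the law of $(x,t)$ exactly. Let $S$ be its map at time $\pi/2$, and define

$$\mathcal A=\{|\Lambda x|\le2\sqrt n\}\times\{|t|\le\eta\sqrt n\}.$$

**Lemma 1.** *There is a universal $\eta\in(0,1)$ with the following property. Let $0<\lambda\le1$ and $s=\eta\lambda$. Fix $(x,t)\in\mathcal A$ and a tangent vector $(v,u)$, with images $(x',t')$ and $(v',u')$ under $S$ and its differential. There is a random variable $\Xi\ge0$ with $\mathbb E e^{c\Xi^2}\le2$ such that*

$$t'^2\le\tfrac12t^2+C\Xi^2,\tag{4}$$

$$|v'|^2+\lambda^2u'^2\le e^{C(t^2+\Xi^2)/n}\big(|v|^2+\tfrac14\lambda^2u^2\big).\tag{5}$$

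*The same holds for $S^{-1}$.*

*Proof.* Since $S^{-1}$ is conjugate to $S$ by $t\mapsto-t$, it suffices to treat $S$. Until the last step, the constants do not depend on $\eta$. We have

$$\nabla\theta=-\xi-s\sqrt{2/n}\,(b_i\cos y_i)_i-s^2U\Lambda U^T\xi.\tag{6}$$

Put $w=Uv/s$ and $e=w/|w|$, with $e=0$ if $v=0$. Evaluating at the initial point, define

$$\Xi=|\theta|+\frac{|\sum_i\cos y_i|+|\sum_i\cos2y_i|}{\sqrt n}+\sqrt n\Big(|\langle\xi,e\rangle|+|\langle\nabla\theta,e\rangle|+\Big|\sum_ie_i^2\cos y_i\Big|\Big).$$

*The tail of $\Xi$.* Modulo $2\pi$, the vector $y$ is uniform and independent of $U$. After substituting (6), every term is of one of two kinds.

The first kind is $\sum_ia_i\phi(y_i)$, where $\phi$ is bounded with mean zero, and $a$ depends only on $U$ and satisfies $|a|\le C$. It is subgaussian by Hoeffding's inequality.

The second kind is $\sqrt n\langle Ua,\operatorname{diag}(\cos y_i)Ua'\rangle$, with fixed vectors $a,a'$ of norm at most $C$. By polarization we may take $a=a'$ of norm one. Given $y$, the inner product is a 2-Lipschitz function of a uniform point of the sphere, with mean $\frac1n\sum_i\cos y_i$. Concentration on the sphere shows that this kind is also subgaussian with a universal constant. Thus $\mathbb Ee^{c\Xi^2}\le2$.

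*The orbit.* Put $R=(|t|+\Xi)/\sqrt n$, which is always at most $C$. For $\tau\le\pi/2$ let $\ell(\tau)=\int_0^\tau|t(\cdot)|$. Up to time $\tau$, each $y_i$ moves by at most $\sqrt{2/n}\,\ell$, and $b$ moves by at most $\sqrt2\,\ell$.

From $|\dot t|\le C(\sqrt n+\ell)$, Gronwall's inequality gives $\ell\le C\sqrt n$. Hence $|b|\le C\sqrt n$ and $|\nabla\theta|\le C$ along the orbit. It follows that $|\dot t|\le\Xi+C\ell$, and a second application gives $|t(\tau)|+\ell\le C\sqrt nR$. Consequently each $y_i$ moves by at most $CR$, and so do the vectors $\xi$ and $\nabla\theta$. Since $|\xi|^2=1-\frac1n\sum_i\cos2y_i$, we get

$$a(\tau):=-\langle\nabla\theta,\xi\rangle=1+O(s+R).$$

Now $\ddot t=-at$ and $|\dot t(0)|\le\Xi$. Comparison with the harmonic oscillator gives

$$|t'|\le C\Xi+C(s+R)|t|\le C\Xi+C\eta|t|.$$

This proves (4) for small $\eta$.

*The differential.* The point $y(\tau)$ is obtained by following the flow of $\xi$ for time $q(\tau)=\int_0^\tau t(\cdot)$. Its variation is therefore $Mw+h\xi$, where $h$ is the variation of $q$ and $M$ is diagonal, with

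$$M_{ii}=\exp\Big(\sqrt{2/n}\int_0^\tau t\cos y_i\Big)=1+\sqrt{2/n}\,q\cos y_i(0)+O(R^2).$$

The definition of $\Xi$ and the orbit estimates give

$$|Mw|^2\le(1+CR^2)|w|^2,\qquad|\langle\xi,Mw\rangle|+|\langle\nabla\theta,Mw\rangle|\le CR|w|.$$

Moreover $\ddot h=-ah+\langle\nabla\theta,Mw\rangle$, with $h(0)=0$ and $\dot h(0)=u$. Thus

$$|h-u\sin\tau|+|\dot h-u\cos\tau|\le C(s+R)|u|+CR|w|.$$

At $\tau=\pi/2$ we have $u'=\dot h$ and $w':=Uv'/s=Mw+h\xi$. Hence

$$|w'|^2\le(1+CR^2)|w|^2+Cu^2,\qquad u'^2\le C(s^2+R^2)u^2+CR^2|w|^2.$$

Since $s\le\eta$,

$$|w'|^2+\eta^{-2}u'^2\le(1+C\eta^{-2}R^2)|w|^2+(C+C\eta^{-2}R^2)u^2.$$

Fix $\eta$ so small that also $C\le\eta^{-2}/4$. Multiplying by $s^2$ gives (5). □

Lemma 1 concerns a single tangent vector. The next lemma turns such information into a Lipschitz bound for all pairs in a large set. It is the usual maximal function argument [11], used with a moment high enough to absorb the dimensional constants.

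**Lemma 2.** *Let $\mu=\mathcal N(0,\Sigma)$ be nondegenerate on $\mathbb R^q$, let $\Omega=\{|\Sigma^{-1/2}z|\le2\sqrt q\}$, and let $p\ge1$. Let $f$ be a random locally Lipschitz map into a Euclidean space, with one-sided directional derivatives everywhere. Suppose that $\mathbb E|\partial_vf(z)|^p\le A^p$ for every $z\in\Omega$ and every unit vector $v$. Then, with probability at least $3/4$, the map $f$ is $C^{1+q/p}A$-Lipschitz on a set of $\mu$-measure at least $1-2e^{-q/2}$.*

*Proof.* Let $\nu$ be the uniform law on $\Omega$. We have $\mu(\Omega^c)\le e^{-q/2}$, and $\mu\le C^q\nu$ on $\Omega$. A $\frac12$-net of the sphere and Markov's inequality show that, with probability at least $3/4$,

$$\int\|Df\|^p\,d\nu\le4\cdot5^q(2A)^p.$$

For $z\in\Omega$ write $B_r(z)=B(z,r)\cap\Omega$. Convexity gives $\nu(B_{ar}(z))\le a^q\nu(B_r(z))$ for $a\ge1$. Let $E$ be the set of $z$ for which $\|Df\|^p$ has mean at most $T^p$ on every $B_r(z)$. Vitali's covering lemma gives $\nu(\Omega\setminus E)\le5^qT^{-p}\int\|Df\|^pd\nu$. With $T=2C^{q/p}A$ we obtain $\mu(\Omega\setminus E)\le e^{-q/2}$.

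Take $z\in E$ and independent uniform points $\zeta,\zeta'$ of $B_r(z)$. Each fixed convex combination of them has density at most $2^q$ relative to the uniform law on $B_r(z)$. Integration along the segment gives $\mathbb E|f(\zeta)-f(\zeta')|^p\le2^q(2rT)^p$. So the mean of $f$ on any subset of relative measure at least $3^{-q}$ is within $2\cdot6^{q/p}rT$ of its mean on $B_r(z)$.

For $z,z'\in E$ at distance $r$, apply this along the two chains

$$B_{2r}(z)\supset B_r(z)\supset B_{r/2}(z)\supset\cdots,\qquad B_{2r}(z)\supset B_r(z')\supset B_{r/2}(z')\supset\cdots.$$

Summing gives $|f(z)-f(z')|\le16\cdot6^{q/p}Tr$. □

**Proposition 1.** *Let $\mu$ be a centered Gaussian on $\mathbb R^n$ with covariance at least $I$. Let $m\le4n$ and $K\ge1$, and let $\alpha,\beta\in(0,1]^m$ satisfy $\sum_i|\log(\alpha_i/\beta_i)|\le Kn$. Then some diffeomorphism of $\mathbb R^{n+m}$ carries $\mu\otimes\gamma_\alpha$ to $\mu\otimes\gamma_\beta$ and is $e^{CK}$-bi-Lipschitz outside a set of measure at most $CKe^{-cn}$.*

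*Proof.* We may assume that $n$ is large, since otherwise the bound on the exceptional set exceeds one. Write each of the last $m$ coordinates as a weight times a standard Gaussian $t_i$. Change the weights monotonically from $\alpha$ to $\beta$ in $J\le6Kn$ moves, each multiplying one weight by a factor in $[\frac12,2]$.

When move $j$ changes weight $i$, apply an independent map $S_j$ from Lemma 1 to $(x,t_i)$, with $\lambda$ the larger of the old and new weights. The resulting diffeomorphism $\Phi$ transports the measures exactly.

Define $f$ in the same way, but project $(x,t_i)$ onto $\mathcal A$ before each move. This projection has one-sided directional derivatives everywhere, and it increases none of $|t_i|$, $|v|$ and $|u|$.

Fix a starting point in the ellipsoid $\Omega$ of Lemma 2, and a unit tangent vector. Let $\mathcal L_j$ be the squared length of the propagated vector after $j$ moves, measured with the current weights. Let $t_{(j)}$ be the scalar entering $S_j$. By (5),

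$$\mathcal L_j\le e^{C(t_{(j)}^2+\Xi_j^2)/n}\mathcal L_{j-1},$$

and $e^{c\Xi_j^2}$ has conditional mean at most 2 given the earlier moves. Initially $\sum_it_i^2\le20n$. Summing (4) along the moves of each coordinate gives $\sum_jt_{(j)}^2\le40n+C\sum_j\Xi_j^2$. For $p=c_1n$, with $c_1$ small and universal, we conclude that

$$\mathbb E\,\mathcal L_J^{p/2}\le e^{Cp}\,\mathbb E\,e^{c\sum_j\Xi_j^2}\le e^{Cp}2^J\le e^{CKp}.$$

By Lemma 2, with probability at least $3/4$ the map $f$ is $e^{CK}$-Lipschitz outside a set of measure $2e^{-n/2}$. The same holds, for the target measure, for the map $g$ built from the projections and the maps $S_j^{-1}$ in reverse order. Fix a realization for which both conclusions hold.

Every intermediate state of the unprojected process has law $\mu\otimes\gamma^m$. So, outside a set of measure $CJe^{-cn}$, the active pair lies in $\mathcal A$ before and after every move. There $f(z)=\Phi(z)$ and $g(\Phi(z))=z$. Removing the three exceptional sets proves the claim. □

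### 2.3 Arbitrary Spectra

*Proof of Theorem 1(a).* Let $I_l$ be the set of indices in $(2^l,2^{l+1}]$, for $l\ge1$. If $I_l$ has all its $2^l$ elements, let $A_l$ be the half on which $|\log(\sigma_i/\sigma_i')|$ is smallest. Otherwise let $A_l$ be empty. Put $B_l=I_l\setminus A_l$. The sum of these quantities over $I_l$ is at most $2^{l+1}K$, so each of them is at most $4K$ on $A_l$.

Fix $l_0\ge1$, and consider the disjoint groups $A_l\cup B_{l+1}$ with $l\ge l_0$ and $B_{l+1}\ne\emptyset$. In each group perform three operations.

1. Stretch the coordinates in $A_l$ linearly to standard deviations $\max(\sigma_i,\sigma_i')$. These dominate all $\sigma_j$ and $\sigma'_j$ with $j\in B_{l+1}$.
2. After a common rescaling, apply Proposition 1, with $n=2^{l-1}$ and parameter $8K$, to change $\sigma$ into $\sigma'$ on $B_{l+1}$.
3. Rescale the coordinates in $A_l$ linearly to $\sigma_i'$.

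The result is $e^{CK}$-bi-Lipschitz outside a set of measure $CKe^{-c2^l}$.

An index in no group either is at most $2^{l_0+1}$ or belongs to a final set $A_l$. Rescale it linearly, which costs at most $\exp(2^{l_0+1}K)$. The product of all these maps is an isomorphism, and squared distances add over the factors. Choosing $2^{l_0}$ to be a large enough constant multiple of $\log(2K/\delta)$ makes the total exceptional measure at most $\delta$. □

For $1\le m\le n/2$ and $0<\epsilon\le1$, define the thin Gaussian

$$\Gamma=\gamma^{n-m}\otimes\mathcal N(0,\epsilon^2I_m).$$

**Corollary 1.** *Suppose that $K\ge1$ and $m\log(1/\epsilon)\le Kn$. There are a map $\Phi$ carrying $\gamma^n$ to $\Gamma$ and a globally $e^{CK}$-bi-Lipschitz map $\psi:\mathbb R^n\to\mathbb R^{2n}$ such that $\psi=(\Phi,0)$ outside a set of measure at most $CKe^{-cn}$.*

*Proof.* Take $\Phi$ from Proposition 1, with $\mu=\gamma^{n-m}$. Let $f$ and $g$ be $e^{CK}$-Lipschitz extensions of its restriction to the good set and of the inverse of that restriction. Following the outer extension of [17], put

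$$\psi(z)=\big(f(z),\,z-g(f(z))\big).$$

This map is Lipschitz, and it has the Lipschitz left inverse $(a,b)\mapsto g(a)+b$. □

Take $m=1$ and $\epsilon=e^{-n}$, and discard the last coordinate of $f$. We obtain an encoder into $\mathbb R^{n-1}$ and a decoder, both with universal Lipschitz constants, that reconstruct a standard Gaussian vector of $\mathbb R^n$ within $Ce^{-n/2}$, except with probability $Ce^{-cn}$.

## 3 Estimator Evaluation

This section describes the models and two ways of disguising them (see Section 3.1), determines the minimax error (see Section 3.2), and examines extrapolation in the sample size (see Section 3.3). Distances between laws are in total variation, and $n$ exceeds a universal constant.

### 3.1 Model Description

Let $\mathcal B(d,L)$ consist of the laws of $\psi(Z)$, where $Z\sim\gamma^d$ and $\psi:\mathbb R^d\to\mathbb R^D$ satisfies

$$L^{-1}|z-z'|\le|\psi(z)-\psi(z')|\le|z-z'|.\tag{7}$$

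Let $\mathcal I(d,L)$ be the subclass in which $\psi$ is $C^\infty$ and $D\psi^TD\psi=I$, as in [19].

By Corollary 1, an $n$-dimensional model can resemble $\Gamma$. An $(n-m)$-dimensional model can do the same.

**Lemma 3.** *Let $N\ge n^n$, $1\le m\le n/2$ and $\epsilon=N^{-48/n}$. There is a random 1-Lipschitz map $g:\mathbb R^{n-m}\to\mathbb R^m$ such that, for independent $Z_i\sim\gamma^{n-m}$, the law of $(Z_i,g(Z_i))_{i\le N}$ is within $1/20$ of $\Gamma^{\otimes N}$.*

*Proof.* Put $h=N^{-6/n}\le n^{-6}$, $k=\lceil h^{-3}\rceil$ and $\hat z=z/\max(|z|,h)$. Let $T$ be a $k$-linear map from $\mathbb R^{n-m}$ to $\mathbb R^m$ with independent standard Gaussian coefficients. Set $g(z)=\epsilon\,T(\hat z,\dots,\hat z)$.

A union bound over $\frac1{2(k+1)}$-nets of the $k+1$ unit spheres gives $\|T\|\le Ck\sqrt n$ with probability at least $0.99$. On this event, $\operatorname{Lip}(g)\le C\epsilon k^2\sqrt n/h\le1$, because $\epsilon=h^8$.

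For each $i$ we have $|Z_i|<h$ with probability at most $h^{n/2}$. For each $i\ne j$ and each sign, $|\hat Z_i\pm\hat Z_j|<h$ with probability at most $(Ch)^{n/2-1}$. With probability at least $0.99$ none of these events occurs. Given such points, the vectors $g(Z_i)/\epsilon$ are jointly Gaussian and individually standard. Their cross-covariances are $\langle\hat Z_i,\hat Z_j\rangle^kI_m$, and

$$|\langle\hat Z_i,\hat Z_j\rangle|^k\le e^{-1/(2h)}\le N^{-3}.$$

Their relative entropy from independent vectors is at most $CmN^{-4}$. Apply Pinsker's inequality, and replace $g$ by zero when the bound on $\|T\|$ fails. □

Requiring a smooth local isometry does not remove these examples.

**Lemma 4.** *Given $n,N,L$, there is a random vector $\zeta\in\mathbb R^D$, with $D\le Cn^3$, having the following property. For every $d\le n$ and every $\psi:\mathbb R^d\to\mathbb R^{2n}$ satisfying (7), there is a random smooth local isometry $\psi^\sharp:\mathbb R^d\to\mathbb R^D$, satisfying (7) with $10L$, such that*

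$$(Z_i,\psi^\sharp(Z_i))_{i\le N}\quad\text{and}\quad\big(Z_i,(\tfrac14\psi(Z_i),0)+\zeta_i\big)_{i\le N}$$

*have laws within $1/20$. Here the $\zeta_i$ are independent copies of $\zeta$.*

*Proof.* Tile $\mathbb R^d$ by equal cubes $Q$ and choose a concentric core in each. Do this so that, with probability at least $0.99$, the $Z_i$ lie in distinct cores. Let $\chi_Q$ be translates of a smooth bump, supported in $Q$ and equal to one near the core. Let $\vartheta$ be smooth and periodic, equal to $0$ on the cores and to $\pi/2$ wherever some $D\chi_Q\ne0$.

Put $W=\sum_Q\chi_Q\zeta_Q$, where the $\zeta_Q$ are independent and uniform in a centered ball of $\mathbb R^{4n+2q}$, with $q=Cn^3$. Choose the radius, depending only on $n,N,L$, so that $\operatorname{Lip}(W)\le1/(100L)$.

For small $a>0$, let $\bar\psi$ be a mollification of $\psi$ within uniform distance $a/(4L)$. Define a map into $\mathbb R^{4n}$, padded with zeros, by

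$$\psi_0(z)=\tfrac14\big(\bar\psi(z),(ae^{iz_j/a})_{j\le d}\big).$$

It is $\frac{\sqrt2}4$-Lipschitz, and $|\psi_0(z)-\psi_0(z')|\ge|z-z'|/(8L)$. For the lower bound, use the second component when $|z-z'|\le a$ and the first otherwise.

By Nash's theorem [18], every smooth Riemannian metric on $\mathbb R^d$ is induced by a smooth map into $\mathbb R^q$. Wrapping each coordinate isometrically around a circle of radius $a/\sqrt q$ gives such a map into $\mathbb R^{2q}$ with constant norm $a$. Write $[f]=Df^TDf$. For small $a$ we may therefore choose $\phi,\phi'$ of constant norm $a$, with $\phi$ independent of $W$, such that

$$[\phi]=I-[\psi_0]-a^2[\vartheta],\qquad[\phi']=I-[(\psi_0,0)+W]-a^2[\vartheta].$$

Set

$$\psi^\sharp=\big((\psi_0,\phi\cos\vartheta)+W,\ \phi'\sin\vartheta\big).$$

Where $DW\ne0$, we have $\vartheta=\pi/2$ locally, so $[\psi^\sharp]=I$. Elsewhere $[\phi]=[\phi']$, and $[\psi^\sharp]=[\psi_0]+[\phi]+a^2[\vartheta]=I$. The first $4n$ coordinates give the lower bound in (7) with $10L$.

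On the core of $Q$ the map equals $((\psi_0,\phi)+\zeta_Q,0)$, whatever the choice of $\phi'$. As $a\to0$, the map $(\psi_0,\phi)$ converges uniformly to $(\psi/4,0)$. The law of $\zeta_Q$ is continuous under translations, so a small enough $a$ proves the claim with $\zeta=(\zeta_Q,0)$. □

### 3.2 Minimax Results

The estimator knows $n$ and $L$, and knows that $n/2\le d\le n$. It receives $N$ independent points from a law within distance $\delta$ of the model. Equivalently, each point may be replaced with probability at most $\delta$.

Let $\mathcal E_\delta(N)$ be the least integer $r$ such that some integer-valued estimator achieves $|\hat d-d|\le r$ with probability at least $2/3$, for every such law. Put

$$\Delta=\frac{n^2\log L}{\log N}.$$

**Theorem 2.** *There is a universal $L_0$ such that the following holds for $L_0\le L\le n$. It holds for the class $\mathcal B$ when $D\ge2n$, and for the class $\mathcal I$ when $D\ge Cn^3$.*

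*(a) If $e^{-cn}\le\delta\le1/20$ and $N\ge n^n$, then*

$$\lfloor c\Delta\rfloor\le\mathcal E_\delta(N)\le\lfloor C\Delta\rfloor.$$

*In particular, the least sample size for exact recovery is $L^{\Theta(n^2)}$.*

*(b) With clean data, $\mathcal E_0(N)=0$ for $N\ge L^{Cn}$, and $\mathcal E_0(N)>0$ for $N\le e^{cn}$.*

*Proof. Lower bounds.* Put $m=\lfloor c_0\Delta\rfloor\le n/2$, where $c_0$ is a small constant, and assume that $m\ge1$. With $\epsilon=N^{-48/n}$ we have $m\log(1/\epsilon)\le48c_0n\log L$. For $c_0$ small and $L_0$ large, Corollary 1 gives an $A$-bi-Lipschitz map $\psi$ with $A=\sqrt{L/10}\ge2$. Its exceptional set has measure at most $e^{-c'n}$, for a universal $c'>0$.

Compare $\psi$ with the random graph map $z\mapsto(z,g(z),0)$ of Lemma 3. After division by $A$, both satisfy (7) with $L/10$. Their dimensions are $n$ and $n-m$.

Corrupt the first model by replacing $\psi(Z)$ with $(\Phi(Z),0)$ on the exceptional set. Up to the common scaling and padding, its sample then has law $\Gamma^{\otimes N}$. This is within $1/20$ of the sample law of the second model, averaged over $g$.

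For the class $\mathcal I$, apply Lemma 4 to both models, and apply the same scaling and an independent copy of $\zeta$ to each replacement point. The averaged sample laws are then within $3/20$.

An estimator with error below $m/2$ would produce an event whose probabilities under the two laws differ by at least $1/3$. Hence $\mathcal E_\delta(N)\ge m/2$.

For (b), use the construction for sample size $n^n$, where $m\ge1$, and keep only $N\le e^{c'n/2}$ points. Omitting the corruption changes the sample law by at most $e^{-c'n/2}\le1/20$, so the same argument applies.

*Upper bound in (a).* We use a single nearest neighbor distance, in the manner of [5]. Let $\rho=n^{-1/2}\min_{i<N}|X_N-X_i|$. By (7), every ball of radius $r\sqrt n$ has clean mass at most $(CLr)^d$. Thus

$$\mathbb P(\rho<r)\le\delta+N(CLr)^d.$$

For $r\le1$, divide the latent ball of radius $2\sqrt d$ into $(C/r)^d$ cells of diameter at most $r\sqrt n$. Their images have no larger diameter, and together they carry corrupted mass at least $1-\delta-e^{-d/2}$. An image of mass $p$ contains $X_N$ and no other point with probability $p(1-p)^{N-1}\le1/N$. Hence

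$$\mathbb P(\rho>r)\le\delta+e^{-d/2}+(C/r)^d/N.$$

With probability at least $2/3$, it follows that

$$\big|\log(1/\rho)-d^{-1}\log N\big|\le C\log L.$$

Let $\hat d$ be the integer in $[n/2,n]$ that minimizes the left side. Then $|1/\hat d-1/d|\log N\le2C\log L$, so $|\hat d-d|\le2C\Delta$.

*Upper bound in (b).* Let $\hat d$ be the least dimension containing points $z_1,\dots,z_N$ with

$$L^{-1}|z_i-z_j|\le|X_i-X_j|\le|z_i-z_j|\quad\text{for all }i,j.$$

The latent sample shows that $\hat d\le d$. Put $r=1/(4L^2)$. The sphere of radius $\sqrt d$ is covered by $(C/r)^d$ balls of radius $r\sqrt d/2$ centered on it, each of Gaussian mass at least $(cr)^d$. If $N\ge L^{Cn}$, each ball contains some $Z_i$, simultaneously with probability at least $2/3$.

Suppose that this happens and $\hat d<d$. The correspondence $Z_i\mapsto z_i$ is $L$-bi-Lipschitz, and it extends to an $L$-Lipschitz map $F:\mathbb R^d\to\mathbb R^{d-1}$. By the Borsuk–Ulam theorem, $F(z)=F(-z)$ at some point of the sphere. Sample points within $r\sqrt d$ of $z$ and $-z$ then give $(2-2r)/L\le2Lr$, a contradiction. □

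The gap between (a) and (b) shows where the information lies. After exponentially many samples the dimension is determined, but in the worst case the evidence for it consists of an exponentially small fraction of the points.

### 3.3 Asymptotic Correction

Let $r_j(i)$ be the distance from $X_i$ to its $j$-th nearest neighbor. The base estimator of [19] is

$$\hat d_{N,k}=\frac H{1-H},\qquad H=\frac1{Nk}\sum_{i\le N}\sum_{j\le k}\frac{r_j(i)}{r_{k+1}(i)}.$$

We normalize by the neighborhood radius, as the derivation in [19] requires. IDEA evaluates this estimator on subsamples, fits the curve $a_0-a_1/\log_2(N/a_2+a_3)$, and reports $a_0$ when the curve increases.

Theorem 2(a) shows that $1/\log N$ is the true order of the worst-case error in its setting. It also shows that no correction improves that order. With clean data, the curve being fitted can be flat at a wrong integer.

**Theorem 3.** *There is a universal $L_1$ such that, for each $1\le m\le n/2$, some law in $\mathcal B(n,L_1)$ on $\mathbb R^{2n}$ has the following property. Whenever $1\le k\le n$ and $n^{9n}\le N\le e^{n^2/(6m)}$, a clean sample satisfies*

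$$|\hat d_{N,k}-(n-m)|\le C/n$$

*with probability at least $1-2e^{-\sqrt N}$.*

*Proof.* Let $\mu$ be the law of $\psi(Z)$ from Corollary 1, with $K=1$ and $\epsilon=e^{-n/m}$. The estimator is scale invariant, so we need not normalize $\psi$. Put $d'=n-m$, and let $\pi$ be the projection onto the first $d'$ coordinates. Write $p_x=V\varphi(\pi x)$, where $\varphi$ is the density of $\gamma^{d'}$ and $V$ is the volume of the unit $d'$-ball.

Let $\Gamma_0$ be $\Gamma$, padded with zeros and conditioned on its thin coordinates having norm at most $\epsilon n$. The measure $\nu=|\mu-\Gamma_0|$ has mass at most $e^{-cn}$. If $x$ is in the support of $\Gamma_0$ and $|\pi x|\le2\sqrt n$, then

$$\Gamma_0(B(x,r))=(1+O(n^{-2}))\,p_xr^{d'}\qquad\text{for }\epsilon n^3\le r\le n^{-3}.\tag{8}$$

Indeed, this mass lies between the $\gamma^{d'}$-masses of the balls about $\pi x$ of radii $\sqrt{r^2-4\epsilon^2n^2}$ and $r$.

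For each $r$, Fubini's theorem gives

$$\int\frac{\pi_\#\nu(B(u,r))}{V\varphi(u)r^{d'}}\,d\gamma^{d'}(u)=\nu(\mathbb R^{2n})\le e^{-cn}.$$

Apply Markov's inequality at $O(n^2)$ radii in geometric progression of ratio $1+1/n$. It follows that (8) also holds for $\mu$, throughout the stated range, for all $x$ outside a set of $\mu$-measure $e^{-cn}$. At these points $n^{-n}\le p_x\le1$.

Condition on $X_1$ being such a point. Its neighbor distances are the quantiles of $r\mapsto\mu(B(x,r))$ at the order statistics $U_{(j)}$ of $N-1$ uniform variables. Except with probability $O(nN^{-1/2})$, the first $k+1$ of these lie in $[N^{-2},N^{-1/2}]$. The assumed range of $N$ places the corresponding radii within the range of (8). Hence

$$\frac{r_j(1)}{r_{k+1}(1)}=\Big(\frac{U_{(j)}}{U_{(k+1)}}\Big)^{1/d'}+O(n^{-3}).$$

The $k$ ratios $U_{(j)}/U_{(k+1)}$ are distributed as $k$ ordered uniform variables. Thus $\mathbb EH=d'/(d'+1)+O(n^{-3})$.

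Finally, cover $\mathbb R^{2n}$ by $C^n$ cones of angular diameter below $\pi/3$. Inserting or deleting a point can change the first $k+1$ neighbor distances of at most $k+1$ points in each cone based at it. Replacing one point therefore changes $H$ by at most $C^n/N$. McDiarmid's inequality gives $|H-\mathbb EH|\le n^{-3}$ with the stated probability. The derivative of $H/(1-H)$ is $O(n^2)$ in this range, which proves the claim. □

## 4 Conclusions and Future Works

Once small sets may be discarded, the bi-Lipschitz type of a Gaussian measure is determined by its log-spectrum, up to perturbations whose absolute values have bounded Cesàro means. In particular, a map of constant distortion can hide $m$ of $n$ dimensions down to the scale $e^{-n/m}$. For Gaussian latent models with a large fixed distortion bound, no curvature bound and slight corruption, this yields the minimax error $n^2/\log N$ for $N\ge n^n$, and the cost $e^{\Theta(n^2)}$ of exact recovery.

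The constants are not optimized, and the results make no numerical prediction for the dimensions tested in [19]. It remains open how the optimal distortion in Theorem 1 depends on the two spectra, between the polynomial lower bound and the upper bound $e^{O(K\log 2K)}$ for fixed $\delta$. It is also natural to ask whether the classification extends to other log-concave measures.
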